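# Exact Federated Conformal Predictors: Three Points per Client Attain the Centralized Asymptotic Variance, and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction (Lu et al., 2023) covers a test point from a mixture of $K$ heterogeneous clients with probability between $1-\alpha$ and $1-\alpha+K/(N+K)$, using $N$ calibration points. We show that this gap can be closed entirely, and we study the cost. We consider randomized score thresholds that do not see the test point's client, with known mixture weights and untied scores. Under partial exchangeability, we construct thresholds whose coverage is exactly $1-\alpha$.

We measure cost by the worst-case variance of the realized coverage, for fixed $\alpha$ and equally weighted independent clients with $n$ IID points each. For $n\ge3$, the optimal variance is $(1+o(1))\alpha(1-\alpha)/N$, as for centralized IID data. For $n=2$, it has order $1/N$ but is asymptotically at least twice as large. For $n=1$, it equals $\alpha(1-\alpha)-\min(\alpha,1-\alpha)/3$, however many clients participate.

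## 1 Introduction

On IID data, conformal prediction offers two things at once. After a small randomization, its coverage equals the nominal level exactly. In addition, the coverage realized by a particular calibration set is concentrated, with variance about $\alpha(1-\alpha)/N$.

Now consider a network of clinics, each with its own patient population and only a few labeled cases. Lu et al. (2023) showed that valid prediction sets still exist in this setting. Their Federated Conformal Prediction (FCP) method pays for one unseen point at every client, which leaves a coverage gap of $K/(N+K)$. With three points per clinic and $\alpha=0.1$, FCP returns every label, regardless of the number of clinics. Group-weighted conformal prediction (Bhattacharyya and Barber, 2024) reduces the required correction to order $1/N$, but its coverage still depends on the unknown client distributions.

In this paper, we ask whether a federation can recover both IID properties. For threshold rules with known client weights, we contribute the following:

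1. A simple rule with **exactly** nominal coverage under partial exchangeability. It needs two points per client and, with FCP's weights, $\min(\alpha,1-\alpha)\ge3/(N+K)$.
2. An exact rule with no first-order loss in variance as $N\to\infty$. It needs three points per client, each of weight $O(1/N)$.
3. Lower bounds for all exact threshold rules with equal clients. Two points per client cost at least a factor of two asymptotically. With one point per client, the whole federation is no better in the worst case than a single observation.

## 2 Preliminaries

### 2.1 Conformal Prediction

Fix a score function $S$ and a level $\alpha\in(0,1)$, and write $\beta=1-\alpha$. A *rule* is a measurable threshold $\hat q\in[-\infty,\infty]$ computed from the calibration scores, their client labels and independent randomness. Its prediction set is $\{y:S(X,y)\le\hat q\}$. As in FCP, one threshold serves all test points.

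**Coverage.** If the test score is independent of $\hat q$ and has distribution function $\bar F$, the *realized coverage* is $Z=\bar F(\hat q)$. The marginal coverage is $\mathbb EZ$.

**The IID benchmark.** For $N$ continuous IID scores, the $r$-th smallest gives $Z\sim\mathrm{Beta}(r,N+1-r)$. Randomizing $r$ between the integers adjacent to $\beta(N+1)$ yields $\mathbb EZ=\beta$ and $\operatorname{Var}Z=(1+o(1))\alpha\beta/N$. Exact validity is classical in conformal prediction (Vovk et al., 2005) and in the theory of $\beta$-expectation tolerance regions (Fraser and Guttman, 1956).

### 2.2 Federated Conformal Prediction

Client $k\in[K]$ holds $n_k$ calibration scores, with $N=\sum_kn_k$. The test point comes from client $k$ with known probability $\lambda_k>0$. We call the design *balanced* if $n_k=n$ and $\lambda_k=1/K$ for all $k$.

FCP takes $\lambda_k\propto n_k+1$ and uses the pooled score of rank $\lceil\beta(N+K)\rceil$. Its threshold is finite only if $\alpha\ge K/(N+K)$. The group-conditional extension of Wen et al. (2026) likewise reserves weight $\sum_k\lambda_k/(n_k+1)$ for the test point. Humbert et al. (2023, 2024) study one-shot communication, chiefly for identically distributed clients.

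The closest earlier result is Theorem 4.1 of Bhattacharyya and Barber (2024). For independent groups, the $\beta$-quantile of the weighted empirical distribution

$$\hat F(t)=\sum_k\frac{\lambda_k}{n_k}\sum_{i\le n_k}\mathbb 1\{S_i^k\le t\}$$

has coverage at least $\beta-\max_k\lambda_k/n_k$, and this bound is tight for that method. The same correction appears in Bhattacharyya et al. (2026). We borrow their device of exchanging the test score with a calibration score from its own group. We know of no earlier work that attains exact coverage for unknown heterogeneous clients at the centralized variance, or that bounds the cost of doing so.

## 3 Challenges of Exact Federated Conformal Prediction

### 3.1 Pooled Ranks Have No Fixed Coverage

Take a balanced design with $n=1$. The score of rank $r$ has coverage $r/(K+1)$ if the clients are identical, and $(r-\frac12)/K$ if they occupy disjoint intervals. The IID randomization therefore does not carry over.

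### 3.2 Exactness Alone Is Trivial

Returning $+\infty$ with probability $\beta$ and $-\infty$ otherwise is exact, but has $\operatorname{Var}Z=\alpha\beta$. The substantive question is how concentrated an exact rule can be.

### 3.3 Each Client Is One Observation Short

Coverage involves a client's $n_k$ calibration scores and one test score. It is therefore a polynomial of degree up to $n_k+1$ in that client's distribution, whereas only polynomials of degree at most $n_k$ have unbiased estimators (Halmos, 1946). Our constructions make the top-degree term vanish, then estimate the remaining bias and cancel it. Our lower bounds use the fact that this term must vanish for every exact rule.

## 4 Methods

We first state the assumption and then give two exact rules.

### 4.1 Exact Coverage with Partial Exchangeability

**Assumption 4.1 (Partial exchangeability).** Client $k$ has calibration scores $S^k_1,\dots,S^k_{n_k}$ and an unobserved score $T_k$. The joint law of all $N+K$ scores is invariant under permutations within each client, and almost surely there are no ties. The test score is $T_J$, where $J\sim\lambda$ is independent of the scores.

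This is the model used in the analysis of FCP. Ties can be broken with independent uniform variables.

A rule is *exact* if $\mathbf P(T_J\le\hat q)=\beta$ under every law satisfying Assumption 4.1. We evaluate variances in the *independent model*, where all scores are independent, client $k$ has a continuous distribution function $F_k$, and $\bar F=\sum_k\lambda_kF_k$.

> **Algorithm 1: Exact federated calibration**
>
> **Input:** sizes $n_k\ge2$. Put $\tilde w_k=\lambda_k/(n_k-1)$, $\tau=\max_k\tilde w_k$ and $x=\beta(1+2\tau)-\tau$.
>
> 1. Each client reserves its last calibration score $R_k$. Let $\tilde F$ be the distribution function that gives mass $\tilde w_k$ to each remaining score of client $k$.
> 2. Compute $Q=\min\{t:\tilde F(t)\ge x\}$, and let $k^*$ be the client that owns $Q$.
> 3. Ask that client whether $R_{k^*}<Q$. Set $c=\tilde F(Q)-\tilde w_{k^*}\mathbb 1\{R_{k^*}<Q\}$.
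> 4. With probability $1/(1+2\tau)$, return $Q$.
> 5. Otherwise, return $+\infty$ with probability $(x+\tau-c)/(2\tau)$, and $-\infty$ with the remaining probability.

**Theorem 4.2.** *Suppose all $n_k\ge2$ and $\tau\le\min(\alpha,\beta)$. Then Algorithm 1 is well defined and exact.*

The proof is in Appendix A.1. With FCP's weights, $\tau\le3/(N+K)$. For example, take $1000$ clients with three points each and $\alpha=0.1$. The rule has coverage exactly $0.9$ and returns an ordinary quantile with probability $1000/1001$. Spending a spare observation to remove bias exactly is an old idea in survey sampling (Mickey, 1959).

### 4.2 Exact Coverage without Loss of Efficiency

Algorithm 1 loses efficiency in two ways. Its quantile omits $K$ scores, and its infinite outputs add order $1/N$ to the variance. A third point per client removes both losses.

In the independent model, let $u_k=F_k(t_\beta)$, where $\bar F(t_\beta)=\beta$, and define

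$$v_F=\sum_k\frac{\lambda_k^2}{n_k}\,u_k(1-u_k).$$

**Theorem 4.3.** *Fix $\alpha$ and $W\ge1$. There are constants $C,N_0$ such that every design with $N\ge N_0$, all $n_k\ge3$ and all $\lambda_k/n_k\le W/N$ admits an exact rule with the following properties.*

1. *For every untied calibration set, $\mathbb E[(\hat F(\hat q)-\beta)^2\mid\text{calibration scores}]\le CN^{-6/5}$.*
2. *In the independent model, $\operatorname{Var}Z\le v_F+o(1/N)$, uniformly over these designs and all client distributions.*

The construction and proof are in Appendix B.

**Comparison with the IID setting.** In a balanced design, concavity gives $v_F\le\alpha\beta/N$. The rule thus matches the IID benchmark even when $K=N/3$. It also matches the uncorrected group-weighted quantile, whose mean squared coverage error is $v_F+o(1/N)$ by Lemma A.1.

**Discussion about $\lambda$.** The weights need not be proportional to the sample sizes. FCP's weights satisfy the condition with $W=4/3$, however unequal the sizes $n_k\ge3$ are.

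## 5 Lower Bounds

### 5.1 Main Result

For the balanced design, define the minimax variance

$$V(K,n)=\inf_{\text{exact rules}}\ \sup_{F_1,\dots,F_K}\operatorname{Var}Z .$$

The infimum includes rules that use the numerical values of the scores and unlimited communication.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$ and let $N=Kn$.*

*(a) For every $K\ge1$,*
$$V(K,1)=\alpha\beta-\tfrac13\min(\alpha,\beta).$$

*(b) With two points per client,*
$$2\alpha\beta\le\liminf_{K\to\infty}NV(K,2)\le\limsup_{K\to\infty}NV(K,2)\le2\max(\alpha,\beta).$$

*(c) As $N\to\infty$, uniformly over $K\ge1$ and $n\ge3$,*
$$NV(K,n)\to\alpha\beta .$$

The proof is in Appendix C. The lower bounds use exactness only in the independent model.

**Interpretation.** The ordinary pooled quantile has mean squared coverage error at most $(1+o(1))\alpha\beta/N$ for every $n\ge1$. The losses in (a) and (b) are therefore caused by exactness itself. At $\alpha=0.1$ and $n=1$, removing a bias of order $1/N$ raises the worst-case standard deviation to about $0.238$. For $n=2$, the proof shows that a concentrated exact rule behaves as though each client's two scores usually fell on the same side of the target quantile.

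### 5.2 Extreme Thresholds Are Unavoidable

Both of our rules occasionally return a threshold far from the target. Every exact rule must do so, even when the clients happen to be identical.

**Proposition 5.2.** *Take any design and any exact rule, and let all scores be independent and uniform on $[0,1]$. For every client $k$ and every $x\in(0,1)$,*

$$\mathbf P(Z<x)\ge\alpha(\lambda_kx)^{n_k}.$$

*If $K\ge2$, then with positive probability $\hat q$ is below the $(n_k+1)$-th smallest of all $N$ calibration scores.*

The proof is in Appendix C.5. In particular, with many small clients, no randomization among ranks close to $\beta N$ can be exact.

## 6 Conclusion and Future Work

The coverage gap of FCP can be reduced to zero under its own assumption. In balanced designs, this is asymptotically free precisely when clients hold at least three points.

We have not determined the constant for $n=2$. The rule in Theorem 4.3 uses the full pooled ranking, and we have not optimized $N_0$ or its running time. It is open whether sketches suffice for the same guarantee.

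## A Proofs for Algorithm 1

### A.1 Proof of Theorem 4.2

Since $|x-\beta|<\tau$, we have $x\in(0,1)$. The statistic $c$ equals $\tilde F(Q-)$ or $\tilde F(Q)$, so $|c-x|\le\tau$. The probability in step 5 therefore lies in $[0,1]$.

Because $Q$ involves neither $T_k$ nor $R_k$,

$$\mathbf P(T_k\le Q)=\mathbf P(R_k\le Q)=\mathbf P(\tilde F(R_k-)<x).$$

Exchanging $R_k$ with a retained score $S_i^k$ turns the last event into

$$\tilde F(S_i^k-)+\tilde w_k\mathbb 1\{R_k<S_i^k\}<x .$$

This event holds if $S_i^k<Q$ and fails if $S_i^k>Q$. If $S_i^k=Q$, it holds exactly when $R_k>Q$. Multiplying by $\tilde w_k$ and summing over all retained scores gives

$$\mathbf P(T_J\le Q)=\mathbb Ec. \tag{1}$$

The coverage of the algorithm is thus

$$\frac{\mathbb Ec+\mathbb E(x+\tau-c)}{1+2\tau}=\beta. \qquad\square$$

### A.2 Fluctuations of the Weighted Quantile

Let $Q_x=\min\{t:\hat F(t)\ge x\}$ for $x\in(0,1]$.

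**Lemma A.1.** *In the independent model with all $\lambda_k/n_k\le W/N$, we have $\mathbb E(\bar F(Q_x)-x)^2\le W/N$. As $N\to\infty$ and $x\to\beta$, this expectation is $v_F+o(1/N)$, uniformly over designs and distributions.*

*Proof.* For $y\in(0,1)$, let $t_y$ be the largest solution of $\bar F(t)=y$. Then $\bar F(Q_x)>y$ if and only if $\hat F(t_y)<x$. The variable $\hat F(t_y)$ has mean $y$ and is a sum of independent weighted indicators, whose squared weights total at most $W/N$. Hoeffding's inequality gives

$$\mathbf P\big(\sqrt N|\bar F(Q_x)-x|>z\big)\le2e^{-2z^2/W},$$

which proves the first claim.

The variance of $\hat F(t_y)$ differs from $v_F$ by at most $W|y-\beta|/N$. Along any subsequence with $Nv_F\to v$, Lindeberg's theorem (or Chebyshev's inequality if $v=0$) gives $\sqrt N(\bar F(Q_x)-x)\Rightarrow\mathcal N(0,v)$. The tail bound gives convergence of second moments. $\square$

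### A.3 A Variant for Balanced Designs

Let $n\ge2$ and $M=N-K$, and let $Q$ be the $r$-th smallest retained score. The proof of (1) applies with $x=r/M$ and gives

$$\mathbf P(T_J\le Q)=\frac{r-\mathbf P(R_{k^*}<Q)}{M}.$$

Return $Q$ with probability $M/(M+1)$. Otherwise, return $+\infty$ if $R_{k^*}<Q$ and $-\infty$ if not. The coverage is exactly $r/(M+1)$.

For large $M$, randomize $r$ between adjacent integers so that its mean is $\beta(M+1)$. This rule is exact, and Lemma A.1 applied to the retained scores gives

$$\operatorname{Var}Z\le\frac{\alpha\beta+\max(\alpha,\beta)^2+o(1)}M=\frac{\max(\alpha,\beta)+o(1)}M. \tag{2}$$

## B Proof of Theorem 4.3

We build the acceptance function $s\mapsto\mathbf P(\hat q\ge s\mid\text{calibration scores})$ directly. We smooth the weighted quantile, delete its top-degree terms, subtract its leading bias, and cancel the remainder with infinite outputs. Throughout, $N$ is large and constants depend only on $\alpha$ and $W$.

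### B.1 Functions with Estimable Coverage

Number the calibration scores $S_1,\dots,S_N$. If $S_i$ belongs to client $k$, put $w_i=\lambda_k/n_k$. Let $x_i=\hat F(S_i-)$, so that the intervals $(x_i,x_i+w_i]$ partition $(0,1]$.

Split each client's indices into fixed *blocks* of size 3, 4 or 5, and let $B(i)$ be the block containing $i$. Define the centered rank within a block by

$$\rho_i=\frac1{|B(i)|-1}\sum_{j\in B(i)\setminus\{i\}}\Big(\mathbb 1\{S_j<S_i\}-\frac12\Big).$$

Let $\psi(s)$ be a bounded function of $s$ and the calibration scores. Call it *reducible* if there are bounded functions $\psi_i$, with $\psi_i$ not depending on $S_i$, such that $\psi=|B|^{-1}\sum_{i\in B}\psi_i$ for every block $B$. Exchanging $S_i$ with the unobserved score of its client then gives

$$\mathbb E\psi(T_J)=\mathbb Ec_\psi,\qquad c_\psi:=\sum_iw_i\psi_i(S_i). \tag{3}$$

### B.2 A Smoothing Kernel

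Let $h_0$ be the probability density proportional to

$$\Big(\frac{\cosh1-\cos y}{1+y^2}\Big)^2 .$$

It is even and entire, and is comparable to $(1+|y|)^{-4}$ on the real line. For complex $\zeta$, it satisfies $|h_0(\zeta)|\le Ce^{2|\operatorname{Im}\zeta|}(1+|\zeta|)^{-4}$. Hence $|h_0(y+z)|\le Ce^{3|z|}h_0(y)$ for real $y$ and complex $z$. Cauchy's estimate on a circle of radius $j$ gives $|h_0^{(j)}|\le CL^jh_0$ for all $j$, where $L=e^3$.

Set

$$\sigma=N^{-3/5},\qquad\delta=\frac1{N\sigma}=N^{-2/5},\qquad\eta=N\delta^3=N^{-1/5},$$

$$h(x)=\frac1\sigma h_0\Big(\frac{x-\beta}\sigma\Big),\qquad g(x)=\int_x^\infty h,\qquad G(x)=-\int_x^\infty g .$$

Thus $G'=g$ and $g'=-h$. Since $h$ has mean $\beta$, the tail bound on $h_0$ shows that

$$h(0),\ \ h(1),\ \ 1-g(0),\ \ g(1),\ \ G(0)+\beta,\ \ G(1)\quad\text{are all }O(\sigma^3). \tag{4}$$

On each interval $(x_i,x_i+w_i]$, the function $h$ varies by a factor $1+O(\delta)$. Therefore

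$$\sum_iw_ih(x_i)=1+O(\delta),\qquad\sum_iw_i^2h(x_i)=O(1/N). \tag{5}$$

### B.3 Deleting the Top-Degree Terms

For smooth $f$ on $\mathbb R^d$, with $d\in\{1,2\}$, define

$$\|f\|=\sup_{\nu,x}\frac{(\sigma/L)^{|\nu|}\,|\partial^\nu f(x)|}{h^{\otimes d}(x)},$$

where $\nu$ ranges over all multi-indices. Then $\|h^{\otimes d}\|\le C$. A partial derivative has operator norm at most $L/\sigma$, and a translation of length at most $\sigma$ has operator norm at most $C$.

Given vectors $v_i\in\{0,w_i\}^d$, put $\Delta_if=f(\cdot+v_i)-f$. Integrating the derivative gives

$$\|\Delta_if\|\le Cw_i\max_j\|\partial_jf\|\le C(w_i/\sigma)\|f\|.$$

Define the commuting operators

$$A_B=\prod_{j\in B}(1+\Delta_j)-\prod_{j\in B}\Delta_j,\qquad A_{B,i}=\sum_{U\subseteq B\setminus\{i\}}\frac{|B|}{|B|-|U|}\prod_{j\in U}\Delta_j .$$

The operator $A_{B,i}$ does not involve $v_i$. Each proper subset $U$ of $B$ omits $|B|-|U|$ indices, so

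$$A_B=\frac1{|B|}\sum_{i\in B}A_{B,i}. \tag{6}$$

**Lemma B.1.** *Let $P$ be the product of all the $A_B$, with at most two factors omitted and at most one replaced by some $A_{B,i}$. Put $x=\sum_{i=1}^Nv_i$. Then*

$$|(Pf)(0)-f(x)|\le C\eta\|f\|\,h^{\otimes d}(x).$$

*If $d=1$ and no factor is omitted or replaced, then also*

$$|(Pf)(0)-f(x)|\le CN^{-2}\|f'''\|\,h(x).$$

*Proof.* Let $E_B$ be translation by $\sum_{j\in B}v_j$. Then $A_B=E_B(1-\Theta_B)$, where $\Theta_B=E_B^{-1}\prod_{j\in B}\Delta_j$. Since $|B|\ge3$, the operator norm of $\Theta_B$ is at most $C\delta^3$. Any product of factors $1-\Theta_B$ over distinct blocks is therefore within $e^{CN\delta^3}-1=O(\eta)$ of the identity.

After extracting $E_B$, an omitted or replaced block contributes $E_B^{-1}$ or $E_B^{-1}A_{B,i}$. Each is within $O(\delta)$ of the identity. So $P$ is translation by $x$ composed with an operator within $O(\eta)$ of the identity. This proves the first bound.

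For the second, telescope $\prod_B(1-\Theta_B)-1$ into at most $N$ terms and use $\|\Theta_Bf\|\le CN^{-3}\|f'''\|$. $\square$

Write $A_B(s)$ when $d=1$ and $v_j=w_j\mathbb 1\{S_j<s\}$. Write $A_B(s,t)$ when $d=2$ and $v_j=w_j(\mathbb 1\{S_j<s\},\mathbb 1\{S_j<t\})$. Define $\psi=\psi^0+\psi^1$ by

$$\psi^0(s)=\Big[\prod_BA_B(s)\,g\Big](0),$$

$$\psi^1(s)=\sum_iw_i^2\rho_i\Big[\prod_{B\ne B(i)}A_B(s,S_i)\,(h\otimes h)\Big](0).$$

Both functions are reducible. To obtain $\psi^0_l$, replace $A_{B(l)}$ by $A_{B(l),l}$ and use (6). To obtain $\psi_l^1$, make the same replacement in the terms with $i\notin B(l)$.

In a term with $i\in B=B(l)$, the bracket depends on the scores of $B$ only through $S_i$. There, replace $\rho_i$ by zero if $l=i$, and otherwise by

$$\frac{|B|}{(|B|-1)(|B|-2)}\sum_{j\in B\setminus\{i,l\}}\Big(\mathbb 1\{S_j<S_i\}-\frac12\Big).$$

The resulting term does not depend on $S_l$. These replacements are bounded and average to $\rho_i$ over $l\in B$.

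### B.4 The Bias Is Small for Every Calibration Set

Let $b=\sum_iw_i^2\rho_ih(x_i)$, which is $O(1/N)$ by (5).

Fix $i$, and write $B=B(i)$, $m=|B|$ and $w=w_i$. Let $a$ count the scores in $B$ below $S_i$, so that $\rho_i=a/(m-1)-1/2$. With $\Delta$ the forward difference of step $w$,

$$D_i:=A_B(S_i+)-A_B(S_i)=(1+\Delta)^a\Delta-\mathbb 1\{a=m-1\}\Delta^m=\Delta+a\Delta^2+\cdots,$$

$$A_{B,i}(S_i)=1+\frac{am}{m-1}\Delta+\cdots .$$

The dots denote finitely many higher powers with bounded coefficients. The first expansion uses $m\ge3$. By Taylor's formula, up to remainders of norm $O(w^3/\sigma)$,

$$wA_{B,i}(S_i)g=wg-\frac{am}{m-1}w^2h,\qquad D_iG=wg-\Big(a+\frac12\Big)w^2h .$$

Their difference is $-w^2\rho_ih$, plus such a remainder.

Put $\Psi(s)=[\prod_BA_B(s)G](0)$. Apply $\prod_{B'\ne B}A_{B'}(S_i)$ to this difference and evaluate at zero. Lemma B.1 gives

$$w_i\psi^0_i(S_i)=\Psi(S_i+)-\Psi(S_i)-w_i^2\rho_ih(x_i)+O(\eta w_i^2h(x_i)).$$

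The jumps of $\Psi$ sum to $\Psi(+\infty)-\Psi(-\infty)$. By (4) and the second bound of Lemma B.1, this equals $\beta+O(\sigma^3)$. Hence

$$c_{\psi^0}=\beta-b+O(\eta/N).$$

Next, $c_{\psi^1}$ is a double sum over $l$ and $i$. By Lemma B.1, a term with $i\notin B(l)$ equals $w_lh(x_l)\,w_i^2h(x_i)\,(\rho_i+O(\eta))$. A term with $i\in B(l)$ is at most $Cw_lh(x_l)w_i^2h(x_i)$ in absolute value. These last bounds total $O(\delta/N)$, because $w_lh(x_l)\le C\delta$ and blocks have at most five elements.

By (5), $c_{\psi^1}=b+O(\eta/N)$. Adding the two estimates,

$$c_\psi=\beta+O(N^{-6/5})\quad\text{for every untied calibration set.} \tag{7}$$

### B.5 The Rule

The function $\psi$ is a left-continuous step function with jumps only at the calibration scores. We show that it is nonincreasing.

We have $D_lg=-w_lh$ up to a remainder of norm $O(w_l^2/\sigma)$. By Lemma B.1, the jump of $\psi^0$ at $S_l$ is $-w_lh(x_l)(1+O(\eta))$.

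In $\psi^1$, only terms with $i\notin B(l)$ jump at $S_l$. In each such term, the factor $A_{B(l)}(s,S_i)$ changes by an operator of norm $O(w_l/\sigma)$. By Lemma B.1 and (5), the total jump is $O(\delta w_lh(x_l))$. Therefore

$$\psi(S_l)-\psi(S_l+)=(1+O(\eta))\int_{x_l}^{x_l+w_l}h\ >\ 0 . \tag{8}$$

Lemma B.1 and (4) also give $\psi(-\infty)=1+O(\sigma^3)$ and $\psi(+\infty)=O(\sigma^3)$. Combining these with (7), there is a deterministic $\gamma=CN^{-6/5}$ such that

$$|\psi(-\infty)-c_\psi-\alpha|\le\gamma,\qquad|\psi(+\infty)-c_\psi+\beta|\le\gamma .$$

Set $\varepsilon=\gamma/\min(\alpha,\beta)$ and

$$\phi(s)=\beta+(1-\varepsilon)\big(\psi(s)-c_\psi\big).$$

Then $\phi$ is nonincreasing, left-continuous and $[0,1]$-valued. Draw $\hat q$ so that $\mathbf P(\hat q\ge s\mid\text{calibration scores})=\phi(s)$. By (3), its coverage is $\mathbb E\phi(T_J)=\beta$, so the rule is exact.

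Given the scores, $\hat q$ is infinite with probability $O(N^{-6/5})$. Also, $Q_x=S_l$ for $x\in(x_l,x_l+w_l]$. So (8) shows that, for any $[0,1]$-valued function $f$,

$$\mathbb E[f(\hat q)\mid\text{calibration scores}]\le(1+C\eta)\int_0^1f(Q_x)h(x)\,dx+CN^{-6/5}.$$

Take $f=(\hat F-\beta)^2$. Since $|\hat F(Q_x)-x|\le W/N$ and $\int(x-\beta)^2h=O(\sigma^2)$, the first claim follows.

Now take $f=(\bar F-\beta)^2$. The density $h$ concentrates at $\beta$, so Lemma A.1 and Minkowski's inequality give

$$\operatorname{Var}Z\le(1+C\eta)\Big(\sqrt{v_F+o(1/N)}+C\sigma\Big)^2+CN^{-6/5}=v_F+o(1/N).\qquad\square$$

## C Proofs of the Lower Bounds

### C.1 Algebraic Consequences of Exactness

Fix an exact rule, and let $\phi(s;\mathbf s)=\mathbf P(\hat q\ge s\mid\text{calibration scores}=\mathbf s)$. For bounded functions $f$ on $[0,1]$ and $\mu_k$ on $[0,1]^{n_k}$, define the multilinear form

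$$\Gamma(f;\mu_1,\dots,\mu_K)=\int\phi(s;\mathbf s)\,f(s)\prod_k\mu_k(\mathbf s^k)\,ds\,d\mathbf s .$$

Let $\mathcal D_1$ and $\mathcal D_0$ consist of the bounded, possibly signed, functions on $[0,1]$ with integral one and zero, respectively.

**Lemma C.1.** *For all $f_1,\dots,f_K\in\mathcal D_1$,*

$$\Gamma\Big(\sum_k\lambda_kf_k;\ f_1^{\otimes n_1},\dots,f_K^{\otimes n_K}\Big)=\beta. \tag{9}$$

*For every $k$ and every $H\in\mathcal D_0$,*

$$\Gamma(H;\mu_1,\dots,\mu_{k-1},H^{\otimes n_k},\mu_{k+1},\dots,\mu_K)=0, \tag{10}$$

*provided each $\mu_l$ lies in the linear span of $\{f^{\otimes n_l}:f\in\mathcal D_1\}$.*

*Proof.* Replace every $f_k$ by $1+r(f_k-1)$. The left side of (9) becomes a polynomial in $r$. For small $r$ these functions are probability densities, so the polynomial equals $\beta$. It therefore equals $\beta$ at $r=1$.

Next, replace only $f_k$ by $f_k+rH$ in (9). The coefficient of $r^{n_k+1}$ must vanish. Since $\lambda_k>0$, linearity gives (10). $\square$

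For $n_l=1$, the span contains all bounded functions. For $n_l=2$, polarization shows that it contains $H\otimes D+D\otimes H$ for all $H,D\in\mathcal D_0$.

### C.2 Proof of Theorem 5.1(a)

**Upper bound.** Let $m=\min(\alpha,\beta)$. With probability $2m$, return the score of a uniformly chosen client $J'$. Otherwise return $+\infty$ if $\beta\ge1/2$, and $-\infty$ if $\beta<1/2$.

The pair $(T_J,S_1^{J'})$ is exchangeable, so the first branch has coverage $1/2$ and the rule is exact. In the independent model, $Z$ is uniform on that branch. Hence

$$\operatorname{Var}Z=\alpha\beta-\mathbb E[Z(1-Z)]=\alpha\beta-m/3.$$

**The law of the threshold is affine.** Polarizing (10) shows that $\Gamma$ changes sign when its test argument and its $k$-th client argument, both in $\mathcal D_0$, are exchanged. Suppose the test argument and two client arguments lie in $\mathcal D_0$. Three such exchanges swap the two client arguments, so $\Gamma$ vanishes when those two are equal.

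It follows that, for $H\in\mathcal D_0$, the map $f\mapsto\Gamma(H;f,\dots,f)$ has zero second derivative along every line in $\mathcal D_1$. It is therefore affine.

Take $H$ to be the uniform density on $(t,t+e)$ minus that on $(t'-e,t')$, and let $e\downarrow0$. We conclude that, when all clients have density $f$, the probability $\mathbf P_f(t<\hat q<t')$ is affine in $f$.

**Localization.** For an open dyadic interval $I\subset[0,1]$, let $\nu_I$ be the law of $\hat q$ when all clients are uniform on $I$. If $I'\subset I$ is dyadic, affinity gives

$$\nu_I(I')\ge\frac{|I'|}{|I|}\,\nu_{I'}(I'). \tag{11}$$

Let $X_j(x)=\nu_I(I)$, where $I$ is the dyadic interval of length $2^{-j}$ containing $x$. By (11), $(X_j)$ is a bounded supermartingale under Lebesgue measure. It converges in $L^1$ to some $X$. Put $p=\int X$.

For continuous $\chi:[0,1]\to[0,1]$, define

$$e_j(\chi)=2^{-j}\sum_{|I|=2^{-j}}\mathbb E_I\big[\chi(Z)\mathbb 1\{\hat q\in I\}\big].$$

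On the event $\hat q\in I$, the coverage $Z$ is the fractional part $\{2^j\hat q\}$. Apply (11) to arbitrarily fine dyadic subintervals of each $I$. This yields

$$e_j(\chi)\ge\int_0^1\chi(\{2^jx\})X(x)\,dx.$$

As $j\to\infty$, the right side tends to $p\int\chi$, as one sees by approximating $X$ with dyadic step functions. The same bound holds for $1-\chi$, and $e_j(1)\to p$. Hence $e_j(\chi)\to p\int\chi$.

Taking $\chi(z)=z$ and $\chi(z)=1-z$, exactness gives $p/2\le\min(\alpha,\beta)=m$. Now take $\chi(z)=z(1-z)$. Since $Z\in\{0,1\}$ when $\hat q\notin I$, the average of $\operatorname{Var}_IZ$ over intervals of length $2^{-j}$ tends to

$$\alpha\beta-p/6\ge\alpha\beta-m/3. \qquad\square$$

### C.3 Proof of Theorem 5.1(c)

We use a standard reduction to two-point testing, in a form that also serves part (b).

Fix $0<a<\min(\alpha,\beta)$, and split $[0,1]$ into

$$\mathsf L=[0,\beta-a),\qquad\mathsf M=[\beta-a,\beta+a],\qquad\mathsf R=(\beta+a,1].$$

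Write $\mathsf u_I$ for the uniform density on $I$. Put $H=\mathsf u_{\mathsf L}-\mathsf u_{\mathsf R}$ and $f_\theta=1+\theta H$. The distribution function of $f_\theta$ equals $s+\theta$ at each $s\in\mathsf M$.

For a sequence of exact rules and a scale $m\to\infty$, put $X=\sqrt m(\hat q-\beta)$. Let $\mathbf P_u$ denote the independent model in which every client has density $f_{u/\sqrt m}$. Let $\Phi$ be the standard normal distribution function.

**Lemma C.2.** *Suppose that, for some $\mathcal I>0$ and all $t\in\mathbb R$, $z>0$ and $e>0$,*

$$\liminf\big[\mathbf P_{z-t}(X\ge t)+\mathbf P_{-z-t}(X<t+e)\big]\ge2\Phi(-z\sqrt{\mathcal I}). \tag{12}$$

*Then $\liminf\, m\sup_F\operatorname{Var}Z\ge1/\mathcal I$.*

*Proof.* Put $Y=\sqrt m(Z-\beta)$. For large $m$, the two events in (12) are $Y\ge z$ and $Y<-z+e$, under their respective laws. Integrate over $t\in[-t_0,t_0]$. For $e<z<z_0$, Fatou's lemma gives

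$$\liminf\int_{-t_0-z_0}^{t_0+z_0}\mathbf P_u(|Y|>z-e)\,du\ge4t_0\,\Phi(-z\sqrt{\mathcal I}).$$

Multiply by $2(z-e)$, integrate over $z$, and use Fatou's lemma again:

$$\liminf\, m\sup_F\operatorname{Var}Z\ge\frac{t_0}{t_0+z_0}\int_e^{z_0}4(z-e)\,\Phi(-z\sqrt{\mathcal I})\,dz .$$

Let $t_0\to\infty$, then $z_0\to\infty$ and $e\downarrow0$. The right side tends to $1/\mathcal I$. $\square$

We also use the following consequence of the Neyman–Pearson lemma and the central limit theorem. Consider a smooth multinomial family with positive cell probabilities and Fisher information $\mathcal I$ at zero. For testing $(z-t)/\sqrt m$ against $(-z-t)/\sqrt m$ from $m$ observations, the smallest sum of error probabilities tends to $2\Phi(-z\sqrt{\mathcal I})$.

For the family $f_\theta$, the counts in the three cells are sufficient. Thus (12) holds for every rule with $m=N$ and $\mathcal I=(\beta-a)^{-1}+(\alpha-a)^{-1}$. Letting $a\downarrow0$ gives $\liminf NV(K,n)\ge\alpha\beta$ along any sequence of balanced designs with $N\to\infty$. Theorem 4.3 and the inequality $v_F\le\alpha\beta/N$ give the matching upper bound for $n\ge3$. $\square$

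### C.4 Proof of Theorem 5.1(b)

The upper bound is (2) with $M=K$. For the lower bound, it suffices to consider a sequence of exact rules with $\sup_F\operatorname{Var}Z\le C/K$. We verify (12) with $m=K$ and with $\mathcal I$ arbitrarily close to $1/(\alpha\beta)$.

**Step 1: correlating the two scores.** Keep the notation of Appendix C.3. Fix $r\in(0,1)$ and $t,u\in\mathbb R$. Constants may depend on $\alpha,a,r,t,u$. Put

$$\theta=u/\sqrt K,\qquad\ell=\beta-a+\theta,\qquad\ell'=\alpha-a-\theta,\qquad\rho_\theta=r\ell\ell' .$$

Let $I$ be the interval of length $K^{-11/20}$ with left endpoint $\beta+t/\sqrt K$. Put $D=\mathsf u_I-\mathsf u_{\mathsf R}$ and $\kappa_0=K^{-4/5}$. For $0\le\rho\le\rho_\theta$ and $0\le\kappa\le\kappa_0$, define

$$\mu_{\rho,\kappa}=f_\theta\otimes f_\theta+\rho\,H\otimes H+\kappa\,(H\otimes D+D\otimes H).$$

Write $\rho=s^2\ell\ell'$ with $0\le s\le\sqrt r$. Then $\mu_{\rho,0}=\mathbb E f_{\theta+\xi}^{\otimes2}$, where $\xi$ has mean zero and takes the values $-s\ell$ and $s\ell'$. For large $K$, this density is bounded below by a positive constant, uniformly in $\rho$.

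Consequently, $\mu_{\rho,\kappa}/\mu_{\rho,0}=1+\zeta$, where under $\mu_{\rho,0}$

$$\mathbb E\zeta=0,\qquad\|\zeta\|_\infty\le\frac{C\kappa_0}{|I|}\to0,\qquad\mathbb E\zeta^2\le\frac{C\kappa_0^2}{|I|}=CK^{-21/20}.$$

So $\mu_{\rho,\kappa}$ is a probability density. Let $\mathbf Q_{\rho,\kappa}$ be the law under which the clients draw their pairs independently from it.

For each fixed integer $j\ge2$, the $j$-th moment of $d\mathbf Q_{\rho,\kappa}/d\mathbf Q_{\rho,0}$ is $(1+O(K^{-21/20}))^K$, which tends to one. Use $j=2$, and then $j=7$ with Hölder's inequality. Uniformly in $\rho$, $\kappa$ and events $E$,

$$d_{\rm TV}(\mathbf Q_{\rho,\kappa},\mathbf Q_{\rho,0})\to0,\qquad\mathbf Q_{\rho,\kappa}(E)\le C\,\mathbf Q_{\rho,0}(E)^{6/7}. \tag{13}$$

**Step 2: the threshold rarely leaves $\mathsf M$.** Under $\mathbf Q_{\rho,0}$, condition on the clients' independent variables $\xi_k$. This gives an independent model with mixture density $f_{\theta+\bar\xi}$, where $\bar\xi$ is their average.

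By Chebyshev's inequality, $|\theta+\bar\xi|\le a/2$ except with probability $O(1/K)$. In that case, $\hat q\notin\mathsf M$ forces $|Z-\beta|\ge a/2$. By the assumed variance bound, this has conditional probability $O(1/K)$. With (13),

$$\mathbf Q_{\rho,\kappa}(\hat q\notin\mathsf M)=O(K^{-6/7})=o(\kappa_0). \tag{14}$$

**Step 3: exactness makes the correlation irrelevant.** Let $U_D(\rho,\kappa)=\Gamma(D;\mu_{\rho,\kappa},\dots,\mu_{\rho,\kappa})$, and define $U_H$ likewise.

Apply (10) to $H+yD$, with $\mu_{\rho,\kappa}$ at the other clients. The coefficient of $y$ gives

$$\Gamma(D;\dots,H\otimes H,\dots)+\Gamma(H;\dots,H\otimes D+D\otimes H,\dots)=0.$$

Summing over clients yields

$$\partial_\rho U_D+\partial_\kappa U_H=0.$$

Integrating over the rectangle $[0,\rho_\theta]\times[0,\kappa_0]$,

$$\frac1{\kappa_0}\int_0^{\kappa_0}[U_D(\rho_\theta,\kappa)-U_D(0,\kappa)]\,d\kappa=\frac1{\kappa_0}\int_0^{\rho_\theta}[U_H(\rho,0)-U_H(\rho,\kappa_0)]\,d\rho. \tag{15}$$

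The quantity $U_H$ is the expectation of $\int H(s)\mathbb 1\{s\le\hat q\}\,ds$. This integral lies in $[0,1]$ and equals one when $\hat q\in\mathsf M$. By (14), the right side of (15) tends to zero.

Let $T$ be an independent uniform point of $I$. By (13) and (14), $U_D(\rho,\kappa)=\mathbf Q_{\rho,0}(\hat q\ge T)+o(1)$ uniformly. Since $\mathbf Q_{0,0}=\mathbf P_u$, equation (15) becomes

$$\mathbf P_u(\hat q\ge T)=\mathbf Q_{\rho_\theta,0}(\hat q\ge T)+o(1). \tag{16}$$

**Step 4: a correlated pair is worth one observation.** The density $\mu_{\rho_\theta,0}$ is constant on each of the nine products of $\mathsf L,\mathsf M,\mathsf R$. The cell probabilities are:

| Cells | Probability of each |
|---|---|
| $\mathsf{LL}$ | $\ell^2+r\ell\ell'$ |
| $\mathsf{RR}$ | $\ell'^2+r\ell\ell'$ |
| $\mathsf{LR},\mathsf{RL}$ | $(1-r)\ell\ell'$ |
| $\mathsf{LM},\mathsf{ML}$ | $2a\ell$ |
| $\mathsf{RM},\mathsf{MR}$ | $2a\ell'$ |
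| $\mathsf{MM}$ | $4a^2$ |

Let $\mathcal I_{a,r}$ be the Fisher information of this family at $\theta=0$. As $a\downarrow0$ and $r\uparrow1$, the first two probabilities tend to $\beta$ and $\alpha$, and their derivatives in $\theta$ tend to $1$ and $-1$. The other cells contribute $O(a+1-r)$ to the information. Hence $\mathcal I_{a,r}\to1/(\alpha\beta)$.

Use $\{\hat q\ge T\}$ to test $u=z-t$ against $u=-z-t$ in this multinomial family. The testing bound of Appendix C.3 and equation (16) give

$$\liminf\big[\mathbf P_{z-t}(\hat q\ge T)+\mathbf P_{-z-t}(\hat q<T)\big]\ge2\Phi(-z\sqrt{\mathcal I_{a,r}}).$$

Since $\sqrt K|I|\to0$, this implies (12) with $m=K$. Apply Lemma C.2, and then let $a\downarrow0$ and $r\uparrow1$. We obtain $\liminf KV(K,2)\ge\alpha\beta$, and $N=2K$ completes the proof. $\square$

### C.5 Proof of Proposition 5.2

In (9), give client $k$ the signed density

$$f=1+\frac{\mathsf u_{[0,x]}-1}{\lambda_k},$$

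and give every other client density $1$. The mixture is then $\mathsf u_{[0,x]}$, and $|f|\le1/(\lambda_kx)$. Taking expectations under independent uniform scores, equation (9) gives

$$\alpha=\mathbb E\Big[(1-Z/x)_+\prod_{i=1}^{n_k}f(S_i^k)\Big]\le(\lambda_kx)^{-n_k}\,\mathbf P(Z<x).$$

This proves the first claim.

If $\hat q$ were almost surely at least the $(n_k+1)$-th smallest calibration score, a union bound would give $\mathbf P(Z<x)\le\binom N{n_k+1}x^{n_k+1}$. This contradicts the first claim as $x\downarrow0$. $\square$
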